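# Elastic collapse of a layered cerebral cortex: Sharp thresholds for deep folds under axonal tension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manyuhina, Mayett and Schwarz modeled the cerebral cortex as a smectic of thickness $h$, compression modulus $B$ and bending rigidity $K$, clamped below and free above. For small $\kappa=\sqrt{K/B}/h$, it buckles at a tension close to $\pi\sqrt{KB}/h$. We determine how far folds of arbitrary shape and amplitude lower this threshold. We keep their energy density unexpanded, count it per unit layer area, and minimize over all smooth stacks at fixed tension. In two dimensions, a wide flat cortex is the ground state exactly up to the tension $B(\sqrt{1+2\kappa}-1)\simeq\sqrt{KB}/h$. Beyond it, deep folds make the energy unbounded below. The same collapse tension holds in the polar geometry for every brain radius. In three dimensions, the threshold of a wide flat cortex is $(1+o(1))(K/h^2)\log(1/\kappa)$ as $\kappa\to0$, a vanishing fraction of the buckling tension. Tubular folds attain this value asymptotically, and we prove that no other shape does better.

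## I. Introduction

The cerebral cortex is smooth in small mammals and deeply folded in large ones. Mechanical explanations of the folds appeal either to differential growth [1] or to tension in the axons of the white matter [2]. Manyuhina, Mayett and Schwarz [3] connected axonal tension with buckling by treating the cortex as a smectic liquid crystal, which undergoes the Helfrich–Hurault instability when its layers are pulled apart [4, 5]. Without growth, their critical strain satisfies
$$\gamma(1+\gamma)=\pi\kappa,\qquad \kappa=\frac1h\sqrt{\frac KB},$$
and the corresponding tension is $\sigma=B\gamma$.

This criterion concerns shallow sinusoidal undulations. Can a deep fold lower the energy at a smaller tension, and if so, how much smaller? An answer requires both a fold and a lower bound valid for every competing shape.

Earlier work on strained smectics describes the onset of undulations and their sharpening into chevrons [6, 7]. Rigorous results include sawtooth profiles in a magnetic field [8] and sharp wall energies in the small-slope theory [9]. Transitions through focal conic defects have been studied by comparing particular textures [10]. The closest precedent for our three-dimensional result is the theory of myelin figures of Huang, Zou and Witten [11]. They compared a flat stack with nested cylinders and found a threshold pressure containing a logarithm. The tube and its logarithmic bending energy are therefore known. To our knowledge, no matching lower bound over arbitrary layer shapes has been proved.

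Here we find the threshold in both dimensions, with the energy counted per unit layer area. In two dimensions it is exactly $\gamma+\gamma^2/2=\kappa$. That proof adapts the relation between action and created area known for the Allen–Cahn action functional [12, 13]. In three dimensions, our main result gives the threshold of a wide flat cortex as
$$\sigma_*=\frac K{h^2}\Big[\log\frac1\kappa+O\Big(\log\log\frac1\kappa\Big)\Big],\qquad\kappa\to0 .$$
As for vortices [14] and conical sheets [15], the logarithm collects equal contributions from many scales. In our problem, however, no boundary condition prescribes a defect. We must show that the volume of a fold forces a sufficient length of defect-like lines. We locate these lines by a descent procedure and bound their energy with a Hardy inequality.

Section II defines the model and solves the two-dimensional planar problem. Section III treats the polar geometry, and Section IV the three-dimensional slab. Section V compares the thresholds and describes their limitations.

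## II. Cortex as a fully nonlinear smectic: Planar geometry

Let the white matter occupy $z<0$, with one or two lateral coordinates of period $L$. A *configuration* is a smooth embedding of $\Sigma_0\times[0,h]$ into $\{z\ge0\}$ that fixes the interface $\Sigma_0=\{z=0\}$. Its image is the cortex $\Omega$. The second coordinate defines the layer label $\omega:\Omega\to[0,h]$, and we identify configurations with the same $\omega$. The layers $\Sigma_t=\{\omega=t\}$ may overhang. Put
$$v=\frac1{|\nabla\omega|},\qquad \mathbf n=v\nabla\omega,\qquad H=\nabla\cdot\mathbf n,\qquad d\nu=dA\,dt=\frac{d\mathbf x}{v}.$$
Thus $v$ is the relative layer spacing. If $t$ is regarded as time, $v$ is also the normal speed of $\Sigma_t$.

With the energy density of Ref. [3], Eq. (3), and a uniform tension $\sigma=B\gamma\ge0$, the total energy is
$$\mathcal G=\int_\Omega\Big[\frac B2(v-1)^2+\frac K2H^2\Big]d\nu-\sigma|\Omega|. \tag{1}$$
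The measure $\nu$ counts energy per unit layer area, as for a stack of membranes joined by springs. Reference [3] integrates over undeformed coordinates, which amounts to using the projected area $n_z\,dA$. The two agree to leading order at small slopes. We use the true area because it is rotation invariant. Proposition 4 below shows that projected area, taken at all slopes, gives a threshold of zero.

Set $\mu=\gamma+\gamma^2/2$. Since $|\Omega|=\int v\,d\nu$, we can complete the square:
$$\tfrac12(v-1)^2-\gamma v=\tfrac12(v-1-\gamma)^2-\mu .$$
In the proofs we measure labels in units of $h$ and lengths in units of $(1+\gamma)h$. Then $\mathcal G$ is a positive multiple of
$$G=E-2m\,\nu(\Omega),\qquad E=\int(e^2+\varepsilon^2H^2)\,d\nu, \tag{2}$$
where
$$e=v-1,\qquad\varepsilon=\frac\kappa{(1+\gamma)^2},\qquad m=\frac\mu{(1+\gamma)^2}.$$
The flat state is now $\omega=z$ on $0\le z\le1$.

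For layers $z=t+u$, the quadratic part of $G$ is
$$\int\big[(\partial_tu)^2+\varepsilon^2(\Delta_\perp u)^2-m|\nabla_\perp u|^2\big].$$
Its softest mode at wavenumber $k$ has coefficient $\pi^2/4+\varepsilon^2k^4-mk^2$. Linear instability in a wide sample therefore begins at $\mu=\pi\kappa$, in agreement with Ref. [3] to leading order in $\kappa$. Global minimality is lost earlier.

**Theorem 1.** *Consider the two-dimensional planar geometry, with any $\kappa>0$. If $\mu\le\kappa$, the flat state is the unique minimizer of $\mathcal G$ for every $L$. If $\mu>\kappa$, then $\inf\mathcal G=-\infty$ for all sufficiently large $L$.*

*Proof.* The length of $\Sigma_t$ has derivative $\int vH\,ds$. This equals $\int eH\,ds$, because the total turning of a layer is zero. Hence, for $m\le\varepsilon$,
$$G-G_{\rm flat}=E-2m\int(1-t)\,eH\,d\nu\ \ge\ \int t\,(e^2+\varepsilon^2H^2)\,d\nu .$$
The last integral vanishes only for the flat state.

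Now let $m>\varepsilon$. Take a smooth finger-shaped curve $\Gamma\subset\{z\ge1\}$, symmetric about the $z$-axis. It consists of two half-lines on $z=1$, two fillets turning monotonically through a right angle, two vertical segments on $|x|=1$, and a convex cap. It satisfies $\mathbf y\cdot\mathbf n>0$ at every $\mathbf y\in\Gamma$. Put
$$I_1=\int_{\rm cap}n_z^2\,ds,\qquad I_2=\int_\Gamma H^2\,ds .$$

We can make $I_1I_2$ arbitrarily close to $4$. Indeed, on the grim reaper curve $H=n_z$, both integrals equal $2$, and their product is invariant under dilation. Straighten its tails far out, rescale it to width $2$, and attach very large fillets. Fix $\Gamma$ with $\varepsilon\sqrt{I_1I_2}<2m$, and let $L$ exceed the width of its nonflat part.

Let $\varrho_0\le\varrho_1$ be the polar equations, about the origin, of the line $z=1$ and of $\Gamma$. Let $\chi$ be a smooth nondecreasing function equal to $0$ near $0$ and to $1$ near $1$. For small $\tau$ and $t\le\tau$, define $\Sigma_t$ by
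$$|\mathbf x|=t\big[\varrho_0+\chi(t/\tau)(\varrho_1-\varrho_0)\big].$$
For $t\ge\tau$, take $t\Gamma$ and lengthen its vertical segments by
$$Z(t)=a\varepsilon\,\zeta(t/\tau),\qquad a=\sqrt{I_2/I_1}.$$
Here $\zeta$ is smooth and nondecreasing, vanishes near $1$, and equals $\log s$ for $s\ge2$.

The normal speed is positive throughout, so this is a configuration. For $t\ge\tau$ the speed is $\mathbf y\cdot\mathbf n$, with an additional term $Z'n_z$ on the cap. In particular, the vertical walls have $e=H=0$.

By scaling, the layers $t\le2\tau$ cost $O(1)$ as $\tau\to0$. Each later layer costs $\varepsilon^2(a^2I_1+I_2)/t+O(1)$ and has length $2Z(t)+O(1)$. Consequently
$$G=2a\varepsilon\big(\varepsilon\sqrt{I_1I_2}-2m\big)\log\frac1\tau+O(1)\longrightarrow-\infty.\qquad\square \tag{3}$$

The fold has parallel walls and width $2(1+\gamma)h$ in physical units. Its leading cost lies in a thin seam along its axis.

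## III. Cortex as a fully nonlinear smectic: Polar geometry

Now let the white matter be a disk of radius $R_0$, so that $\Sigma_0$ is a circle. As in Ref. [3], put $\xi^2=K/(BR_0^2)$.

**Theorem 2.** *For every $R_0>0$, the energy $\mathcal G$ is bounded below if and only if $\mu\le\kappa$. If $\mu<\kappa-\xi^2/2$, every nonconcentric configuration has larger energy than some configuration of concentric circles.*

*Proof.* Let $R=R_0/[(1+\gamma)h]$, and write the length of $\Sigma_t$ as $2\pi\varrho(t)$. The total turning is now $2\pi$, so $2\pi\varrho'=2\pi+\int eH\,ds$. Thus
$$\nu(\Omega)\le2\pi(R+1)+\frac E{2\varepsilon},$$
which bounds $G$ below when $m\le\varepsilon$.

For $m>\varepsilon$, transplant the fingers of Theorem 1 by a fixed diffeomorphism from the periodic half-plane to the exterior of the disk. Choose it to be an isometry on the half-strip $|x|\le2$, $z\ge1$, and to have an isometric differential at the origin.

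The fillets of layer $t$ lie within $O(t)$ of the origin, so their energy changes by $O(1)$ per layer. The cap lies in the half-strip unless $t=O(\tau)$, and those layers cost $O(1)$ in total. All other distorted parts have bounded length, speed and curvature. Equation (3) therefore still holds.

For the last assertion, let $\bar v(t)$ be the mean speed of $\Sigma_t$. Compare with concentric circles of radii $r(t)=R+\int_0^t\bar v$. Subtracting the means of $v$ and $H$ on each layer gives
$$G=\tilde E+2\pi\int_0^1\Big[\varrho(\bar v-1)^2+\frac{\varepsilon^2}\varrho-2m\varrho\Big]dt,$$
where
$$\tilde E=\int\big[(v-\bar v)^2+\varepsilon^2(H-1/\varrho)^2\big]d\nu .$$
Since $2\pi(\varrho-r)'=\int(v-\bar v)(H-1/\varrho)\,ds$, we have $2\pi(\varrho-r)\le\tilde E/(2\varepsilon)$.

Write the area enclosed by $\Sigma_t$ as $\pi a(t)^2$. The isoperimetric inequality gives $a\le\varrho$, so $a'=\varrho\bar v/a\ge\bar v$. Hence $\varrho\ge a\ge r\ge R$, and
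$$G-G_{\rm circles}\ge\tilde E\Big[1-\frac{2m+\varepsilon^2/R^2}{2\varepsilon}\Big]=\tilde E\Big[1-\frac{\mu+\xi^2/2}\kappa\Big].$$
Finally, $\tilde E=0$ only for concentric circles. $\square$

## IV. Cortex as a fully nonlinear smectic: Three dimensions

We return to flat white matter, now with two lateral directions. A fold can then be organized around a line, which is much cheaper than a seam when $\kappa$ is small.

**Theorem 3.** *Consider the three-dimensional planar geometry.*

*(a) For every $\kappa>0$, if*
$$\gamma\ge\kappa^2\big[\log(2+2/\kappa)+\tfrac12\big],$$
*then $\inf\mathcal G=-\infty$ for all sufficiently large $L$.*

*(b) There are absolute constants $\kappa_0,C>0$ such that, if $\kappa<\kappa_0$ and*
$$\gamma\le\kappa^2\big[\log(1/\kappa)-C\log\log(1/\kappa)\big],$$
*then the flat state is the unique minimizer of $\mathcal G$ for every $L$.*

### A. A tubular fold

*Proof of Theorem 3(a).* Fix $0<\delta<1/4$. Let $\operatorname{smin}(a,b)$ be a smooth regularized minimum. Its partial derivatives are nonnegative and sum to one, and it equals $\min(a,b)$ when $|a-b|\ge\delta/2$. With $r$ the distance from the $z$-axis and $Z$ large, define
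$$\omega=\operatorname{smin}\Big(z,\ \phi(r)+\delta+\frac{\delta z}Z+\zeta_0(z-Z)\Big),\qquad \phi(r)=\sqrt{r^2+\varepsilon^2}-\varepsilon. \tag{4}$$
Here $\zeta_0$ is smooth, nondecreasing and unbounded, and vanishes on the negative axis.

Take $\Omega=\{z\ge0,\ \omega\le1\}$. We have $\partial_z\omega>0$ and $\omega|_{z=0}=0$. Outside a fixed cylinder, $\omega=z$ in $\Omega$. Thus (4) defines a configuration when $L$ is large.

On $\Omega$, the first two derivatives of $\omega$ are bounded independently of $Z$, and $|\nabla\omega|\ge\phi'(r)/2$. The density of $E$ per unit volume therefore satisfies
$$\frac{(1-|\nabla\omega|)^2}{|\nabla\omega|}+\varepsilon^2H^2|\nabla\omega|\le \frac{C_{\varepsilon,\delta}}r .$$
This bound is integrable across the axis. The root $z\le2$ and the tip $z\ge Z$ thus cost $O(1)$.

Let $Z\to\infty$ and then $\delta\to0$. By dominated convergence, $G/Z$ tends to $E_0-2mA_0$, where $E_0$ and $A_0$ are the values of $E$ and $\nu$ per unit height for $\omega=\phi(r)$.

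These cylinders have $r=\varepsilon\sinh\alpha$ and $t+\varepsilon=\varepsilon\cosh\alpha$. Hence $A_0=2\pi\int_0^1r\,dt>\pi$, while
$$E_0=2\pi\varepsilon^2\int_0^{\operatorname{arcosh}(1+1/\varepsilon)}\big(1+\exp(-2\alpha)\big)\,d\alpha\le2\pi\varepsilon^2\big[\log(2+2/\varepsilon)+\tfrac12\big].$$
The function $s[\log(2+2/s)+\frac12]$ is increasing. Since $\varepsilon\le\kappa$ and $m/\varepsilon\ge\gamma/\kappa$, the hypothesis gives $E_0-2mA_0<0$. $\square$

The same construction explains our choice of measure.

**Proposition 4.** *In the two-dimensional planar geometry, restrict the layers to graphs and replace $d\nu$ in (1) by $n_z\,d\nu$. For every $\sigma>0$, the resulting energy is unbounded below when $L$ is large.*

*Proof.* Use units with $h=1$, without rescaling by $1+\gamma$. In (4), take a smooth even $\phi(x)$ that equals $x^2$ near zero, has $\phi'>0$ for $x>0$, and tends to infinity. The width $w$ of $\{\phi<1/2\}$ can be prescribed arbitrarily.

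Put $\beta=\delta/Z$. The measure is $\partial_z\omega\,dx\,dz$. At the root and tip, the density is $O(1/(|x|+\beta))$, so they cost $O(\log Z)$. In between, the weight is $\beta$, and only a neighborhood of $x=0$ contributes as $Z\to\infty$. There
$$v^2=(4x^2+\beta^2)^{-1},\qquad H=2\beta^2v^3 .$$
The elastic energy per unit height tends to $\pi B/4+3\pi K/8$, independently of $w$. The work per unit height is at least $\sigma w$. Take $w$ large. $\square$

### B. Reduction to protruding folds

For Theorem 3(b), define
$$\Lambda=\log\frac1\varepsilon,\qquad W=\frac E{\varepsilon^2},\qquad X=\nu(\Omega)-L^2 .$$
We will prove that, for sufficiently small $\varepsilon$, every configuration satisfies
$$W\ge2(\Lambda-C\log\Lambda)\,X. \tag{5}$$

From now on $c,C$ denote positive absolute constants, and
$$\eta=\Lambda^{-6},\qquad\ell=\eta^4 .$$
Note that $\varepsilon$ is eventually smaller than any fixed power of $\ell$. We write $W(S)$ for the contribution to $W$ from $S\cap\Omega$. Repeating the period cell, we may assume $L\ge10$.

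The first lemma shows that only material protruding above the flat cortex matters.

**Lemma 5.** *Let $V$ be the volume of $\{\mathbf x\in\Omega:\omega\le1-\eta,\ z>1\}$. Then*
$$X\le V+C\Lambda^{-2}(X+W).$$

*Proof.* Put
$$u=z-\omega,\qquad q=1-n_z,\qquad w=v-n_z=e+q,\qquad Q=X+W.$$
Since $\int_{\Sigma_t}n_z\,dA=L^2$, we have $X=\int q\,d\nu\ge0$. Each layer is a torus, so Gauss–Bonnet gives $\int|\mathrm{II}|^2d\nu=\int H^2d\nu$, where $\mathrm{II}$ is the second fundamental form. Thus $q$, $w$ and $\mathrm{II}$ have $L^2(\nu)$ norms at most $C\sqrt Q$, and $\|e\|_2\le\varepsilon\sqrt Q$.

The translated surfaces $\Sigma_t-t\mathbf e_z$ start from a plane, have height $u$, and move with normal speed $w$. The first variation formulas give
$$\frac d{dt}\int_{\Sigma_t}F(u)\,n_z=\int_{\Sigma_t}F'(u)\,w, \tag{6}$$
$$\frac d{dt}\int_{\Sigma_t}F(u)\,q=\int_{\Sigma_t}w\,[F(u)H-F'(u)q], \tag{7}$$
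$$\frac d{dt}\int_{\Sigma_t}\psi(q)=\int_{\Sigma_t}w\,\big[(\psi+n_z\psi')H+\psi''\,\mathrm{II}(\nabla_\Sigma z,\nabla_\Sigma z)\big]. \tag{8}$$
For (8), use $\partial_t\mathbf n=-\nabla_\Sigma w$ and $\Delta_\Sigma z=-Hn_z$, and integrate by parts. The integrated forms of (6) and (7) also hold for continuous piecewise smooth $F$, because $w=q=0$ almost everywhere on each level set of $u$.

*Large displacements.* Take $F=\min(u^2,\eta^2)$ in (6), and let $I=\int F\,d\nu$. Since $|F'|\le2\sqrt F\le2\eta$,
$$I=\int F\,(q+n_z)\,d\nu\le\eta^2X+2\eta X+2\varepsilon\sqrt{IQ}.$$
Hence $I\le CQ$, and
$$\int_{|u|\ge\eta}|e|\,d\nu\le\frac{\varepsilon\sqrt{IQ}}\eta\le C\eta Q .$$
Next use (6) with $F=\min(u+\eta,0)$ and with $F=(u-\eta)_+$. The divergence theorem gives
$$\int_{u<-\eta}w\,d\nu=|\Omega\cap\{z<1-\eta\}|-(1-\eta)L^2\le0,\qquad \int_{u>\eta,\ \omega\le1-\eta}w\,d\nu=V .$$
These two regions therefore contribute at most $V+C\eta Q$ to $X$.

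*The top layers.* Equation (7) with $F=1$ gives $\int_{\Sigma_t}q\le CQ$. The layers $t>1-\eta$ contribute at most $C\eta Q$.

*Small displacements.* Integrate (7) with $F=\min((u+\eta)_+,2\eta)$. The initial term is zero and the final term is nonnegative, so
$$\int_{|u|\le\eta}q^2\,d\nu\le2\eta\int|wH|\,d\nu+\int|e|q\,d\nu\le C\eta Q .$$
With $\delta=\Lambda^{-4}$, the part of this region where $q\ge\delta$ contributes at most $C\eta Q/\delta=C\Lambda^{-2}Q$.

Finally choose $\psi\ge0$ equal to $q$ on $[0,\delta]$ and zero beyond $2\delta$, with $|\psi'|+\delta|\psi''|\le C$. Since $|\nabla_\Sigma z|^2\le2q$, Eq. (8) gives
$$\int_{q\le\delta}q\,d\nu\le C\int_{q\le2\delta}(|e|+q)\,|\mathrm{II}|\,d\nu\le C(\varepsilon+\sqrt\delta)\,Q .$$
Adding the contributions proves the lemma. $\square$

### C. The energy of a valley

Extend $\omega$ by $1$ outside $\Omega$, obtaining a Lipschitz function. For balls $\mathcal B_r(p)\subset\{z>0\}$ of radius less than one, we have two facts.

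- **(P1)** There is no local minimum of $\omega$ with value below $1$, since $\nabla\omega\ne0$ in $\Omega$.
- **(P2)** If $\omega\le t<1$ on the boundary of the ball, then $\omega\le t$ inside. Indeed, each higher layer is connected, misses the boundary, and cannot be contained in the ball.

We also use a consequence of Simon's monotonicity formula [16, §1]. If a smooth, properly embedded surface $\Sigma$ passes through $y$ and has no boundary in $\mathcal B_a(y)$, then
$$a^{-2}\operatorname{Area}(\Sigma\cap\mathcal B_a(y))+\int_{\Sigma\cap\mathcal B_a(y)}H^2\,dA\ge c. \tag{9}$$
This prevents low values of $\omega$ from hiding in very thin tubes.

**Lemma 6.** *Suppose that $\varepsilon\ell^{-12}\le r\le\ell$, that $\omega(p)\le1-\eta$, and that $\mathcal B=\mathcal B_{2r}(p)\subset\{z>0\}$ satisfies $W(\mathcal B)\le r\ell^{-2}$. Then*
$$\omega(y)\le\omega(p)+|y-p|+3\ell r \tag{10}$$
*for all $y\in\mathcal B$ outside a set of volume $C\ell^3r^3$.*

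*Proof.* The hypotheses give $\int_{\mathcal B}e^2d\nu\le\ell^{22}r^3$. Since $1\le2v+4e^2$, every measurable $S\subset\mathcal B$ satisfies
$$\nu(S)\le2|S|+4\ell^{22}r^3. \tag{11}$$
Put $s=\ell r$ and $S=\mathcal B_s(p)\cap\{\omega<\omega(p)+s\}$. We claim that $|S|\ge c\ell^7r^3$.

Consider the spheres about $p$ with radii in $[s/4,3s/4]$. If $\omega\le\omega(p)+s/2$ on one of them, the claim follows from (P2). Otherwise, by (P1), every layer with $\omega(p)<t<\omega(p)+s/2$ meets all of them.

Each such layer then contains the centers of at least $s/(4a)$ disjoint balls of radius $a=\ell^4s$ inside $\mathcal B_s(p)$. Sum (9) over these balls and integrate in $t$:
$$cs\ell^{-4}\le a^{-2}\nu(S)+W(\mathcal B)\le a^{-2}\nu(S)+s\ell^{-3}.$$
Thus $\nu(S)\ge c\ell^7r^3$, and (11) proves the claim.

By (11) and Cauchy–Schwarz,
$$\int_{\mathcal B}(|\nabla\omega|-1)_+\,d\mathbf x\le\int_{\mathcal B}|e|\,d\nu\le C\ell^{11}r^3 .$$
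Integration along straight segments now gives
$$\int_{\mathcal B}\int_{\mathcal B}\big(\omega(y)-\omega(y')-|y-y'|\big)_+\,dy\,dy'\le C\ell^{11}r^7 .$$
If $y$ violates (10) and $y'\in S$, the integrand is at least $\ell r$. The bound on $|S|$ finishes the proof. $\square$

Now let $x$ have height greater than $2\ell$ and label $\omega(x)\le1-\eta$. A *step* from $x$ moves to a minimum point $x'$ of $\omega$ on $\overline{\mathcal B}_\ell(x)$. By (P1), $|x'-x|=\ell$, and the *slope*
$$b=\frac{\omega(x)-\omega(x')}\ell$$
is positive. The *valley* of the step is the compact set
$$P=\big\{p:\ |p-x|\le\ell-2\ell^2,\ \ p\text{ minimizes }\omega\text{ on }\overline{\mathcal B}_{|p-x|}(x)\big\}.$$
Let $\mathcal N$ be its open $\ell^2$-neighborhood. Uniformly spaced flat layers have $b=1$. The next lemma shows that slower descent has a logarithmic cost.

**Lemma 7.** *Let $\Lambda'=\log(\ell^{17}/(2\varepsilon))=\Lambda-O(\log\Lambda)$. Every step satisfies*
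$$W(\mathcal N)\ge2\pi\Lambda'\ell\,\big[(1-b)_+^2-C\ell\big].$$

*Proof.* Put $x=0$ and $W_0=W(\mathcal N)$. We may assume $W_0\le1$, since otherwise the bound is immediate.

Let $g(\rho)$ be the minimum of $\omega$ on $\overline{\mathcal B}_\rho$ for $\rho\le\ell$, and extend $g$ by a constant beyond $\ell$. Define
$$\Phi(\rho)=\rho+\min_{s\ge0}\,[\,g(\rho+s)+(1-\ell)s\,]. \tag{12}$$
Because $g$ is nonincreasing,
$$\ell\le\Phi'\le1,\qquad\Phi(\rho)\le\rho+g(\rho),\qquad\Phi(\ell)-\Phi(0)\ge\ell(1-b)_+ .$$
On $\mathcal B_\ell$ define the Lipschitz functions
$$d(y)=\Phi^{-1}\big(\omega(y)+|y|\big)-|y|\ge0,\qquad D(y)=d(y)+\varepsilon\ell^{-2}+\ell\operatorname{dist}(y,P).$$
For equally spaced cylinders with $x$ on their axis, $d$ would be the distance to that axis.

The set $\{D\le\ell^4\}$ lies within $\ell^3$ of $P$. On it, $\omega\le g(0)+d<1$. It is therefore compactly contained in $\mathcal N$ and in the interior of $\Omega$.

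*A Hardy inequality.* Let $n_\rho=\mathbf n\cdot y/|y|$. Almost everywhere in $\Omega\cap\mathcal B_\ell$, the chain rule gives a factor $\theta\in[1,1/\ell]$ such that
$$\mathbf n\cdot\nabla d=\theta(1+n_\rho)-n_\rho-\frac{\theta e}v\ge1-\frac{|e|}{\ell v}.$$
Hence $v\,\mathbf n\cdot\nabla D\ge1-\ell-2|e|/\ell$.

Test $H=\nabla\cdot\mathbf n$ against $\varphi=(D^{-1}-\ell^{-4})_+$:
$$\int_{D<\ell^4}D^{-2}\,v\,\mathbf n\cdot\nabla D\,d\nu=\int\varphi H(1+e)\,d\nu .$$
Write $J=\int_{D<\ell^4}D^{-2}d\nu$. Using $D\ge\varepsilon\ell^{-2}$ and Cauchy–Schwarz, we obtain
$$(1-\ell)J-2\ell\sqrt{JW_0}\le\sqrt{JW_0}+\ell^2W_0 .$$
Thus $J\le(1+C\ell)W_0$. Since $v\le1+\ell+e^2/\ell$, it follows that
$$\int_{D<\ell^4}D^{-2}\,d\mathbf x\le(1+C\ell)W_0. \tag{13}$$

*The volume of the sublevel sets.* Fix $r\in[\varepsilon\ell^{-12},\ell^5]$ and set $a(\rho)=\Phi(\rho+r)-\Phi(\rho)\le r$. Call $\rho\in[\ell^2,\ell-3\ell^2]$ *good* if
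$$W\big(\mathcal N\cap\{\,\big||y|-\rho\big|\le3r\}\big)\le r\ell^{-2}.$$
By Fubini and $W_0\le1$, all of $[0,\ell]$ is good apart from a set of length $C\ell^2$. We claim that, for good $\rho$,
$$\big|\{D<(1+3\ell)r\}\cap\{\rho\le|y|\le\rho+\ell r\}\big|\ge\ell r\,\big[\pi a(\rho)^2-C\ell r^2\big]. \tag{14}$$

This is trivial if $a(\rho)\le6\ell r$. Otherwise the minimum in (12) is attained at some $s\le r$, because $s>r$ would imply $a(\rho)\le\ell r$. Choose $p\in P$ with $|p|=\rho+s$. Then
$$\omega(p)+s+\rho\le\Phi(\rho)+\ell r .$$

Consider the points $y$ of the shell in (14) that lie within $a(\rho)-6\ell r$ of $|y|p/|p|$. A spherical cap of chord radius $a$ has area $\pi a^2$, so these points have volume $\pi(a(\rho)-6\ell r)^2\ell r$. They satisfy
$$|y-p|\le a(\rho)+s-5\ell r<2r .$$
Lemma 6 applies at $p$, since $\rho$ is good. Outside a set of volume $C\ell^3r^3$, these points therefore obey
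$$\omega(y)+|y|\le\Phi(\rho)+a(\rho)\le\Phi(|y|+r).$$
Thus $d(y)\le r$ and $D(y)<(1+3\ell)r$. This proves (14).

Since $\Phi'\le1$ everywhere and $\Phi'=1$ beyond $\ell$,
$$\int_0^\ell a\,d\rho\ge r\,[\Phi(\ell)-\Phi(0)]\ge r\ell(1-b)_+ .$$
Integrate (14) over good $\rho$, divide by $\ell r$, and apply Cauchy–Schwarz to $\int a^2$. After renaming $(1+3\ell)r$ as $r$, we find
$$|\{D<r\}|\ge\pi r^2\ell\,\big[(1-b)_+^2-C\ell\big],\qquad 2\varepsilon\ell^{-12}\le r\le\ell^5 .$$
The left side of (13) is at least $\int2r^{-3}|\{D<r\}|\,dr$ over this range. This gives the lemma. $\square$

### D. From valleys to volume

It remains to find enough disjoint valleys to account for the protruding volume. We use a moving-ball estimate of the kind underlying Hotelling's tube formula [17].

**Lemma 8.** $W\ge2\Lambda'(1-C\eta)V$.

*Proof.* Place markers on a maximal $\eta$-separated subset of $\{\omega\le1-\eta,\ z>1\}$, and let $N$ be their number. Attach to each marker $x$ the ball of radius $1-\omega(x)\le1$ about it. Let $U$ be the volume above $z=1$ of the union of these balls. Its initial value satisfies
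$$U_0\ge V,\qquad U_0\ge cN\eta^3 .$$
In particular, $N\ell\le C\eta U_0$.

Repeatedly select a marker with the largest label. Remove it if its height is at most $2\ell$, or if another marker lies within $4\ell$. Otherwise move it by one step. By compactness, every step lowers the label by at least a fixed positive amount, so eventually no markers remain. The selected labels form a nonincreasing sequence.

*The neighborhoods $\mathcal N$ are disjoint.* Consider a step $x\to x'$ and a later step from $y$.

- If $\omega(y)\le\omega(x')$, then (P1) places the later valley outside $\mathcal B_\ell(x)$. The two valleys are at least $2\ell^2$ apart.
- If $\omega(y)>\omega(x')$, the marker at $x'$ has not yet been selected. Since $y$ was not removed, $|y-x'|>4\ell$. The balls $\mathcal B_\ell(x)$ and $\mathcal B_\ell(y)$ are then disjoint.

*The loss of volume.* Removing a marker decreases $U$ by at most $C\ell$. Indeed, either its ball lies below $z=1+2\ell$, or a ball at least as large is centered within $4\ell$.

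During a step, interpolate the center and radius linearly. Per unit distance traveled, the boundary recedes at speed $(\cos\alpha-b)_+$, where $\alpha$ is the angle from the backward direction. Since the radius is at most one, the loss is at most
$$\ell\int_{S^2}(\cos\alpha-b)_+=\pi\ell(1-b)_+^2 .$$
Writing $S=\sum(1-b)_+^2$ for the sum over all steps, we obtain
$$U_0\le\pi\ell S+CN\ell. \tag{15}$$

There are at most $4S$ steps with $b<1/2$. Each marker makes at most $2/\ell$ steps with $b\ge1/2$. Summing Lemma 7 over the disjoint neighborhoods gives
$$W\ge2\pi\Lambda'\ell\,\big[S-C\ell(4S+2N/\ell)\big].$$
By (15) and $N\ell\le C\eta U_0$, this is at least $2\Lambda'(1-C\eta)U_0$. $\square$

*Proof of Theorem 3(b).* Lemmas 5 and 8 give (5). In the stated range of $\gamma$, we have $m\le\gamma$ and $\varepsilon=\kappa(1+O(\kappa))$. If the constant in the theorem is large enough, then $m$ is strictly below $\varepsilon^2(\Lambda-C\log\Lambda)$, with $C$ as in (5).

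Hence $G-G_{\rm flat}=E-2mX$ is at least a positive multiple of $E$. If $E=0$, then (5) gives $X=0$. Thus $v=1$ and $\mathbf n=\mathbf e_z$, which is the flat state. $\square$

## V. Discussion

For the energy (1), a wide flat cortex ceases to be the ground state while it is still linearly stable. In two dimensions, the thresholds in $\mu$ differ by exactly a factor of $\pi$. In three dimensions, their ratio is asymptotic to $\kappa\log(1/\kappa)/\pi$ and tends to zero. The compression modulus then affects the leading critical tension only through a logarithm.

At the two ends of the range of $\kappa$ estimated for the human cortex in Ref. [3], the values of $\sigma/B$ are as follows.

| Threshold | $\kappa=0.025$ | $\kappa=0.25$ |
|---|---|---|
| Buckling, from Ref. [3] | 0.073 | 0.52 |
| Collapse in two dimensions | 0.025 | 0.22 |
| Collapse in three dimensions | at most 0.0031 | at most 0.18 |

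The last row uses the explicit bound of Theorem 3(a). The matching lower bound is asymptotic, and we make no claim for it at these values of $\kappa$.

In the polar geometry, the collapse tension does not depend on the radius at all. For fixed moduli, any difference in this tension between species must therefore come from cortical thickness.

These results compare energies at fixed load. They do not determine the barrier to forming a deep fold, or whether developing tissue crosses it. The constructions use the continuum energy at arbitrarily small scales. Their unlimited growth relies on fluid layers that can gain area, and on the absence of a skull. A finite supply of area or an outer wall would have to be added before the model could predict a fold depth.

## References

1. D. P. Richman, R. M. Stewart, J. W. Hutchinson and V. S. Caviness, Science **189**, 18 (1975).
2. D. C. Van Essen, Nature **385**, 313 (1997).
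3. O. V. Manyuhina, D. Mayett and J. M. Schwarz, *Elastic instabilities in a layered cerebral cortex: A revised axonal tension model for cortex folding*, arXiv:1407.3778.
4. W. Helfrich, J. Chem. Phys. **55**, 839 (1971); J. P. Hurault, J. Chem. Phys. **59**, 2068 (1973).
5. C. Blanc, G. Durey, R. D. Kamien, T. Lopez-Leon, M. O. Lavrentovich and L. Tran, Rev. Mod. Phys. **95**, 015004 (2023).
6. S. J. Singer, Phys. Rev. E **48**, 2796 (1993).
7. G. Napoli and A. Nobili, Phys. Rev. E **80**, 031710 (2009).
8. C. J. García-Cervera, T. Giorgi and S. Joo, *Sawtooth profile in smectic A liquid crystals*, arXiv:1503.08257.
9. M. Novack and X. Yan, arXiv:2007.07962 and arXiv:2106.05195.
10. O. D. Lavrentovich and M. Kléman, Phys. Rev. E **48**, R39 (1993).
11. J.-R. Huang, L.-N. Zou and T. A. Witten, *Confined multilamellae prefer cylindrical morphology*, Eur. Phys. J. E **18**, 279 (2005).
12. R. V. Kohn, F. Otto, M. G. Reznikoff and E. Vanden-Eijnden, Comm. Pure Appl. Math. **60**, 393 (2007).
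13. L. Mugnai and M. Röger, arXiv:0704.1954; A. Magni and M. Röger, arXiv:1304.2012.
14. E. Sandier, J. Funct. Anal. **152**, 379 (1998); R. L. Jerrard, SIAM J. Math. Anal. **30**, 721 (1999).
15. S. Conti and P. Dondl, *A logarithmic lower bound for clamped conical sheets*, arXiv:2612.00263.
16. L. Simon, *Existence of surfaces minimizing the Willmore functional*, Comm. Anal. Geom. **1**, 281 (1993).
17. H. Hotelling, Amer. J. Math. **61**, 440 (1939).
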